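# Layers, Heads, or Bits: What Transformers Provably Pay for the Order of a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers learn $k$th-order Markov chains in context by forming induction heads. Three ways of building such a head are known: with $k$ heads, with about $\log k$ layers, or with two single-head layers that compute to about $k$ bits. *Is any of these costs necessary?* We prove that heads, layers and bits cannot all be kept small, and we determine how they trade off. For a fixed alphabet, the largest order that $L$ layers with $H$ heads of $p$-bit precision can learn is $(H\,2^{\Theta(p)})^{L-1}$, up to a logarithmic factor. Above this order, the loss on random Markov chains is essentially that of uniform guessing. The lower bound allows any width, arbitrary MLPs, unbounded attention logits, any positional encoding, and a polynomially long chain of thought. At fixed precision, one head per layer therefore needs depth $\Theta(\log k)$, and $L$ layers need $\widetilde\Theta(k^{1/(L-1)})$ heads. When position enters only through the attention scores, as with RoPE or ALiBi, we prove a sharper law: two single-head layers need $\Theta(k)$ bits, whereas three need $\Theta(\log k)$.

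## 1 Introduction

> *"It is the mark of an educated man to look for precision in each class of things just so far as the nature of the subject admits."*
> (Aristotle, *Nicomachean Ethics*)

An induction head finds earlier occurrences of the current context and copies what followed them. This circuit is closely tied to in-context learning (ICL) in transformers [1]. Random Markov chains have become the standard setting in which to study it [2, 3, 4]. Each prompt comes from a freshly drawn chain of order $k$, so the model must estimate the transition probabilities from the prompt itself.

A central concern of this literature is how the architecture must grow with $k$. Edelman et al. [3] and Nichani et al. [4] used two layers and a number of heads linear in $k$. Rajaraman et al. [5] showed that one head suffices with about $\log k$ attention-only layers, or with three layers when MLPs and layer normalization are available. They also proved a logarithmic depth lower bound for attention-only models, under an assumption on the attention patterns. Ekbote et al. [6] then reduced three layers to two.

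Both [5] and [6] credit the non-linear components for making constant depth possible. Their constant-depth constructions also share a second feature: they store $k$ tokens as the digits of a few numbers, and so use about $k$ bits of precision. Without lower bounds, the roles of these two ingredients cannot be separated. We therefore ask:

> **What is the largest Markov order that a transformer with $L$ layers, $H$ heads and $p$ bits of precision can learn in context?**

We answer this question with nearly matching upper and lower bounds.

> **Main Contributions.**
>
> 1. We construct an induction head of order $(1+H2^{p-2})^{L-1}-1$ (Sec. 3).
> 2. We prove a converse at every depth. Once $k/\log k$ exceeds $(H2^{O(p)})^{L-1}$, no choice of width, non-linearity or positional encoding does noticeably better than uniform guessing (Sec. 4). At fixed precision, this gives the logarithmic depth bound proposed in [5], with MLPs allowed and with no assumption on the attention patterns.
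> 3. When position enters only through the scores, we show that the first layer contributes a factor $Hp$ instead of $H2^{\Theta(p)}$. In this class, the $k$ bits of [6] are necessary at depth two, and a third layer saves exponentially many of them (Sec. 5).

**Comparison with other Markov-ICL works.** Table 1 lists the known results. The lower bound of [5] rules out one mechanism. Ours bounds the loss under the Dirichlet prior used in the experiments of [5, 6], and so rules out every mechanism.

| Work | Type | Layers | Heads | Precision or assumptions |
|---|---|---|---|---|
| Nichani et al. [4] | construction | $2$ | $k$ | not quantified |
| Rajaraman et al. [5] | construction | $\lceil\log_2(k+1)\rceil$ | $1$ | $O(\log T)$ bits |
| Rajaraman et al. [5] | construction | $3$ | $1$ | $O(k+\log T)$ bits |
| Ekbote et al. [6] | construction | $2$ | $1$ | $O(k+\log T)$ bits |
| Rajaraman et al. [5] | lower bound | $\Omega(\log k)$ | $1$ | attention-only, assumed patterns |
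| **This paper** | **both** | $\Theta\big(1+\frac{\log k}{p+\log H}\big)$ | $H$ | $p$ bits (Def. 4) |

*Table 1: Resources needed for order $k$. The $\log T$ terms buy accuracy $O(1/T)$ at prompt length $T$.*

**Notation.** The source alphabet $\mathcal S$ has fixed size $S\ge2$, and a *context* is an element of $\mathcal S^k$. We write $x_{i:j}=(x_i,\dots,x_j)$, and $e_s$ denotes a one-hot vector. Logarithms are natural unless marked otherwise. Implicit constants may depend on the alphabets and the prior. Throughout, $L\ge2$, $p\ge1$ and $\delta=2^{-p}$.

### 1.1 Related Work

The training dynamics of Markov-ICL are studied in [4, 7, 8], and the estimators that trained models implement are studied in [9, 10]. On the side of lower bounds, Sanford et al. [11] show that one layer cannot solve the induction head task at small size, and [12] bounds the number of heads in a single attention layer. Chen, Peng and Wu [13] prove multi-layer lower bounds for a function composition task, when the product of heads, dimension and precision is small. Guo et al. [14] give a width-independent impossibility result for copying with eventually constant positional biases. None of these results determines the attainable Markov order.

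Our proofs draw on several earlier ideas. Hao et al. [15] count the states of a hard-attention transformer layer by layer, and Merrill and Sabharwal [16] observe that a finite-precision head attends to few positions. We extend the count to soft attention using Maurey's sampling argument [17]. Our Lemma 5 is a Markov analogue of the one-way lower bound for indexing [18], proved by the multi-instance method familiar from time-space tradeoffs [19]. Our constructions use the window growth of [5], the routing of several messages through one head as in [20], and the recovery of position from a start token [21].

## 2 Background

### 2.1 Markov Sources and Induction Heads

> **Definition 1 (Random Markov source and gain).** Draw the rows $\pi(\cdot\mid a)$, $a\in\mathcal S^k$, independently and uniformly from the simplex. Draw $x_{1:k}$ uniformly, and each later token from the row of the preceding $k$ tokens. The *gain* at length $T$ of a predictor $q$ is
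> $$\mathrm{Gain}_T=\log S-\mathbb E\big[-\log q(x_{T+1}\mid x_{1:T})\big].$$

Uniform guessing has gain zero. Our lower bounds use only that the rows are i.i.d., have uniform mean, and are almost surely not point masses.

> **Definition 2 (Induction head and conditional $k$-gram [5]).** A position $k<i\le T$ is a *match* if $x_{i-k:i-1}=x_{T-k+1:T}$. A head is a *$k$th-order induction head* if, whenever matches exist, its scores from position $T$ are maximal exactly at the matches. The *conditional $k$-gram* is the average of $e_{x_i}$ over the matches.

### 2.2 Transformer Model

The vocabulary is a fixed finite set $\Sigma\supset\mathcal S$. It contains a start token $x_0$, which precedes the prompt.

> **Definition 3 (Transformer).** Set $z_n^0=\mathrm{Emb}(n,x_n)$. Each of the $H$ heads in layer $\ell$ has its own score function and value function, and computes
> $$a_{n,i}=a(n,i,z_n^{\ell-1},z_i^{\ell-1})\in\mathbb R\cup\{-\infty\},\qquad v_{n,i}=v(n,i,z_i^{\ell-1})\in\mathbb R^d,$$
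> $$\mathrm{att}_{n,i}=\frac{e^{a_{n,i}}}{\sum_{j\le n}e^{a_{n,j}}},\qquad o_n=\sum_{i\le n}\mathrm{att}_{n,i}\,v_{n,i}.$$
> A fully masked head outputs zero. The new state is $z_n^\ell=\mathrm{MLP}_\ell(n,z_n^{\ell-1},o_n^1,\dots,o_n^H)$, and the output distribution is a function of $(n,z_n^L)$. All of these functions are arbitrary.
>
> The transformer is *score-only* if $\mathrm{Emb}$, the value functions and the MLPs do not depend on the positions $n$ and $i$.

The definition covers the architectures of [4, 5, 6] and GPT-2. Models with RoPE, ALiBi, T5 biases or no positional encoding are score-only. With a *chain of thought of length $t$*, the model samples $t$ tokens of $\Sigma$ autoregressively after the prompt, and then predicts $x_{T+1}$.

We limit precision only inside the heads, using either of two conventions.

> **Definition 4 ($p$-bit heads).**
>
> **(R) Rounded weights.** Each $\mathrm{att}_{n,i}$ is rounded to the nearest multiple of $\delta$, with ties rounded down.
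>
> **(N) Noisy outputs.** Values lie in the unit ball of a norm, and each $o_n$ may be moved by at most $\delta$ in that norm. The gain is the infimum over all causal rules for choosing these errors. We write (N₂) for the Euclidean norm and (N∞) for the maximum norm.

Convention (R) is deterministic fixed-point storage of attention weights. Convention (N) keeps the softmax exact and asks for the guarantee that a forward error analysis provides. Both exclude an artifact of exact attention followed by a known output rounding rule, where a model can sit on a rounding boundary and detect arbitrarily small signals.

Our lower bounds depend on the convention only through the number
$$Q=2^{p+1}\ \text{ for (R)},\qquad Q=16\cdot4^p\ \text{ for (N₂)},\qquad Q=\lceil32\cdot4^p\log(4d)\rceil\ \text{ for (N∞)}.$$

## 3 Warm Up: Each Layer Multiplies the Order by $H2^p$

Storing tokens as digits lets a $p$-bit head read about $p$ positions. We first show that such a head can read about $2^p$ positions, and that this factor compounds with depth.

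> **Theorem 1 (Construction).** Let $p\ge3$ and $k+1\le(1+H2^{p-2})^{L-1}$. Under each convention, there is an $L$-layer, $H$-head transformer whose last layer contains a $k$th-order induction head.
>
> (a) Under (N), this head returns the conditional $k$-gram to within $2\delta$.
>
> (b) Under each convention, adding a recency bias to this head gives $\mathrm{Gain}_T\ge\varepsilon_0$ at some length $2k\le T=O(S^k)$. Here $\varepsilon_0>0$ depends only on $S$.

**Remark 1 (Size).** Under (R) and (N∞), the MLPs are constant-depth ReLU networks, and all widths are polynomial in $k$, $H$ and $2^p$. Under (N₂), the MLPs must also decode an error-correcting code.

*Proof sketch.* Suppose every position knows its last $w$ tokens and its own index modulo $r=2^{p-2}$. It writes those tokens into one of $r$ slots of its value vector, chosen by that index. A head then averages $r$ positions spaced $w$ apart. For odd $w$, these positions use different slots. Each has weight at least $4\delta$, so all can be decoded. With $H$ heads, the window grows from $w$ to $(1+Hr)w$. The last layer compares windows. The full proof is in App. B. ∎

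## 4 Main Result: A Lower Bound at Every Depth

Theorem 1 uses simple MLPs and, before the last layer, attention that ignores content. Our main result shows that richer components cannot do substantially better.

> **Theorem 2 (Lower bound).** For every $\varepsilon>0$ there are $c>0$ and $k_0$ such that the following holds for $k\ge k_0$. Consider any $L$-layer, $H$-head transformer with $p$-bit heads and a chain of thought of length $t\ge0$. If
> $$(1+HQ)^{L-1}\log(k+t)\le ck,$$
> then $\mathrm{Gain}_T\le\varepsilon$ for every $2k\le T\le\exp(e^{ck})$.

*Proof sketch.* Split the prompt into its last $k$ tokens and the prefix before them.

**Few queries.** A $p$-bit head behaves like a sum of $Q$ value vectors. With the prefix fixed, each layer therefore multiplies the logarithm of the number of possible states by at most about $1+HQ$. The last layer can issue only $e^{O(ck)}$ different queries.

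**Few predictors.** The prefix affects later positions only through its answers to these queries. Each answer has a short description, even though the logits are arbitrary real numbers. As the prefix varies, the map from the last $k$ tokens to the prediction ranges over only $\exp(e^{O(ck)})$ functions.

**No gain.** Selecting one of these functions conveys $e^{O(ck)}$ bits about the kernel. The row that is needed is spread over exponentially more contexts than that. The full proof is in App. C. ∎

Theorems 1 and 2 together give the following tradeoffs.

> **Corollary 1 (Layers, heads, or bits).** Under (R) or (N₂), with $p\ge3$, the following resources are necessary and sufficient for gain $\varepsilon_0$ at some length $2k\le T\le S^{2k}$.
>
> 1. For given $H$ and $p$, depth $\Theta\big(1+\frac{\log k}{p+\log H}\big)$.
> 2. For fixed $L$ and $p$, a number of heads between $\Omega\big((k/\log k)^{1/(L-1)}\big)$ and $O\big(k^{1/(L-1)}\big)$.
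> 3. For fixed $L$ and $H$ under (R), precision $p=(1+o(1))\frac{\log_2k}{L-1}$.
>
> A chain of thought of length $\mathrm{poly}(k)$ changes none of these bounds.

The second item is a strict depth hierarchy on the standard Markov-ICL task: every additional layer saves a polynomial factor in heads.

**Role of non-linearities.** Theorem 2 allows the MLPs to be arbitrary functions. Non-linearities alone therefore cannot give induction heads of every order at constant depth with one head. The precision must grow as well.

**Note.** The obstruction lies in assembling the query. The heads and precision of the last layer enter the proof only through polynomial factors in Eq. (2). After decreasing $c$, the theorem still holds if that layer has $e^{ck}$ heads and $ck$ bits.

## 5 Score-Only Encodings: What Two Cannot, Three Can

Theorem 1 places positional information in the first-layer values. A score-only model cannot do this. Its first-layer output is a mixture of $|\Sigma|$ fixed vectors, however wide the model is. This changes exactly one factor in the law.

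> **Theorem 3 (Score-only transformers).**
>
> (a) For every $\varepsilon>0$ there are $c>0$ and $k_0$ such that the following holds for $k\ge k_0$. If
> $$H\log(Q+1)\cdot(1+HQ)^{L-2}\le ck\qquad\text{and}\qquad k+t\le e^{ck},$$
> then every score-only transformer with these parameters has $\mathrm{Gain}_T\le\varepsilon$ for all $T\ge2k$.
>
> (b) If $p\ge8$ and $k+1\le(1+Hp/8)(1+H2^{p-5})^{L-2}$, then under each convention some score-only transformer has $\mathrm{Gain}_T\ge\varepsilon_0$ at some $T\ge2k$. Its scores depend on position only through $n-i$.

*Proof sketch.* For (a), a sum of $Q$ vectors of $|\Sigma|$ types takes at most $(Q+1)^{|\Sigma|}$ values. This improves the first step of the count in Theorem 2. For (b), the first layer stores $\Theta(p)$ tokens per head as digits, as in [5, 6]. It also encodes the position modulo $r$ in the weight given to the start token. The later layers then proceed as in Theorem 1. The full proofs are in Apps. C and D. ∎

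With one head, under (R) or (N₂), two score-only layers thus need $\Theta(k)$ bits and three need $\Theta(\log k)$. The second variant of the construction in [6] makes no use of its value encodings, so its linear dependence on $k$ is optimal in this class at any width.

The separation also holds in exact arithmetic, with the size of the weights in place of precision. Call a transformer *$\Lambda$-regular*, for $\Lambda\ge1$, if:

- its values have Euclidean norm at most $\Lambda$;
- its MLPs, value functions and output log-probabilities are $\Lambda$-Lipschitz in each argument;
- after the first layer, its masks depend only on positions, and its unmasked scores are $\Lambda$-Lipschitz in each state.

> **Corollary 2 (Exact arithmetic).** Fix $\varepsilon>0$ and let $k$ be large. A $\Lambda$-regular, two-layer, score-only transformer of any width with $\mathrm{Gain}_T\ge\varepsilon$ at some $T\ge2k$ satisfies $H\log(2H\Lambda)=\Omega(k)$. In contrast, there is a three-layer, single-head, score-only transformer with size and $\Lambda$ polynomial in $k$ whose loss as $T\to\infty$ is within $O(1/k)$ of that of the true kernel.

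## 6 Conclusion

We determined how the learnable Markov order depends on depth, heads and precision. Each layer before the last multiplies it by $H2^{\Theta(p)}$. The exception is the first layer of a score-only model, which multiplies it by only $Hp$. At fixed precision, about $k$ heads are needed at depth two and about $\log k$ layers are needed with one head, whatever the non-linearities.

Some gaps remain. Theorem 2 loses a factor $\log k$ and a constant factor per layer. Under (N), the bounds also differ by a factor of two in $p$, and under (N∞) by a factor $\log d$ per layer. The alphabet is fixed, and our constructions are wider than the $O(S)$ dimensions of [6]. Finally, although the lower bounds apply to every training procedure, we do not know whether gradient descent attains them.

---

# Appendix

## A A Lemma on Walks

The contexts that a chain visits depend on its kernel, so their rows need not be typical. The following lemma controls all trajectories at once. A *walk* is a sequence of contexts in which each is obtained from the previous one by dropping the oldest symbol and appending a new one. Its vertices are counted with multiplicity.

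**Lemma 1.** *Mark each context independently with probability $\rho\le(2S)^{-4}$. With probability at least $1-8S\sqrt\rho$, both of the following hold.*

*(i) Every walk with $k$ vertices has at least $k/4$ unmarked vertices.*

*(ii) Every walk with $N$ vertices has at least $(N-S^k)/2$ unmarked vertices.*

*Proof.* Put $\zeta=2S\sqrt\rho\le1/4$. A closed walk of length $j$ is determined by the $j$ symbols it appends, so there are at most $S^j$ simple cycles of length $j$. Each has more than half of its vertices marked with probability at most $2^j\rho^{j/2}$. The probability that some simple cycle does so is at most $\sum_{j\ge1}\zeta^j\le2\zeta$.

There are at most $S^{k+j}$ simple paths with $j$ vertices. Each has more than $j/2+k/4$ marked vertices with probability at most $2^j\rho^{j/2+k/4}$. Summing over $j$ gives at most $(S\rho^{1/4})^k\cdot2\zeta\le2\zeta$.

Suppose neither event occurs. By repeatedly removing a shortest loop, we can split the vertices of any walk into simple cycles and one simple path. A walk with $k$ vertices then has at most $k/2+k/4$ marked vertices, which proves (i). The simple path has at most $S^k$ vertices, which proves (ii). ∎

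## B Proof of Theorem 1

### B.1 Widening the Window

Let $r$ be a power of two with $2\le r\le2^{p-2}$. The *block* $B_n\in\{0,1\}^{wS}$ lists the one-hot codes of $x_n,\dots,x_{n-w+1}$, with zeros for indices below $1$. Position $n$ *holds a window of length $w$* if its state contains the tag $e_{n\bmod r}$, the block $B_n$, and their product $e_{n\bmod r}\otimes B_n$.

**Lemma 2.** *Let $w$ be odd. There is an $H$-head layer with the following property under each convention. If all nonnegative positions among $n,n-w,\dots,n-Hrw$ hold windows of length $w$, then after the layer, position $n$ holds a window of length $(1+Hr)w$. The scores depend only on $n-i$. The value functions and the MLP do not depend on position.*

*Proof.* Head $h$ gives score $0$ to the lags $((h-1)r+j)w$ for $j=1,\dots,r$, and masks all other lags. Since $w$ is odd, the attended positions have distinct residues modulo $r$. Each receives weight at least $1/r\ge4\delta$.

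Under (R) and (N∞), use the value $e_{i\bmod r}\otimes B_i$. Each output coordinate receives a contribution from at most one position. Its ideal value is $0$ or at least $4\delta$, and its error is at most $\delta$. Two ReLUs per coordinate therefore recover every slot exactly.

The $j$th block read by a head lies in slot $(n-jw)\bmod r$, so the tag of $n$ determines the order of the blocks. Reordering the blocks and forming the new product require only sums and conjunctions of bits, and $\alpha\wedge\beta=\mathrm{ReLU}(\alpha+\beta-1)$. Together with $B_n$, the blocks cover the lags $0,\dots,(1+Hr)w-1$. We clip all outputs to $[0,1]$, so values stay in the unit ball on every input.

Under (N₂), replace each nonzero block in the value by a unit codeword, with pairwise inner products at most $1/2$. A greedy packing of the sphere provides such codewords in dimension $O(w\log S)$. Slot contents belonging to different blocks, including the zero block, are then at distance at least $1/r\ge4\delta$. The MLP decodes to the nearest possibility. ∎

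Let the embedding supply a window of length $1$, and take $r=2^{p-2}$. Since $1+Hr$ is odd, Lemma 2 can be applied repeatedly. After at most $L-1$ layers, every position holds a window of length at least $k+1$. Unused layers act as the identity.

### B.2 The Induction Head

Let $M(n,i)$ be the inner product of the one-hot codes of $x_{n-k+1:n}$ and $x_{i-k:i-1}$. This is a bilinear function of the two states. It equals $k$ at matches and is at most $k-1$ elsewhere.

In the last layer, use score $\kappa M(n,i)$ and value $e_{x_i}$, with value zero for the start token. This is a $k$th-order induction head. If a match exists, the non-matches have total weight at most $(T+1)e^{-\kappa}$. Choosing $\kappa$ so that this is at most $\delta/2$ proves (a).

For (b), use the score $\kappa\big(T_{\max}M(n,i)-(n-i)\big)$, where $T_{\max}$ exceeds all lengths considered. For large $\kappa$, the most recent match has weight above $1-\delta/2$. Let $\hat s_T$ be the index of the largest coordinate of the head's output. Under each convention, $\hat s_T$ is the token at the most recent match whenever one exists.

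### B.3 The Gain

Write $C_T=x_{T-k+1:T}$, and let $I$ be an interval of $N$ consecutive lengths, all at least $2k$. Suppose $n\in I$ is not the last visit to its context within $I$. At the next visit $T$, we have $C_T=C_n$ and $\hat s_T=x_{n+1}$. There are at most $S^k$ last visits, so
$$\sum_{T\in I}\pi(\hat s_T\mid C_T)\ge\sum_{n\in I}\pi(x_{n+1}\mid C_n)-S^k.$$
Put $\chi(a)=S\|\pi(\cdot\mid a)\|_2^2-1\ge0$. Taking expectations gives
$$\sum_{T\in I}\big(S\,\mathbb P(x_{T+1}=\hat s_T)-1\big)\ge\mathbb E\sum_{n\in I}\chi(C_n)-S^{k+1}.\tag{1}$$

Mark $a$ if $\chi(a)<\xi$. Choose $\xi\in(0,1]$, depending only on $S$, so that Lemma 1 holds with probability at least $1/2$. By part (ii) of that lemma, the right side of (1) is at least $\xi(N-S^k)/4-S^{k+1}$. This is at least $\xi N/8$ once $N$ is a sufficiently large constant multiple of $S^k$.

Predict $q=(1-\lambda)\mathbf 1/S+\lambda e_{\hat s_T}$ with $\lambda=\xi/(16S^2)$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
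$$\frac1N\sum_{T\in I}\mathrm{Gain}_T\ge\frac{\lambda\xi}{8}-\lambda^2S^2=\frac{\xi^2}{256S^2}=:\varepsilon_0.$$
Starting $I$ at $2k$ proves (b). ∎

## C Proof of Theorems 2 and 3(a)

Fix $T$, and put $A=|\Sigma|$, $m=k+t$ and $G=1+HQ$. Call the positions $0,\dots,T-k$ *far*, and write $u$ for their tokens. Call the remaining $m$ positions *near*. They contain the last $k$ prompt tokens and the chain of thought. We let their contents $y$ range over all of $\Sigma^m$. By causality, the far states depend only on $u$.

### C.1 A Normal Form for $p$-bit Heads

**Lemma 3.** *Under (R), and under (N) for a suitable causal error rule, every head in layer $\ell$ has the following properties.*

*(P1) Its output at any position $n$ is a fixed multiple of a sum of at most $Q$ of the vectors $v_{n,i}$, with repetitions allowed.*

*(P2) At a near position $n$, the far vectors in this sum come from an ordered list $\mathcal L$ of at most $Q$ of the vectors $v_{n,i}$. The list is determined by $(u,n,z_n^{\ell-1})$.*

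*(P3) There is a point $g\in\mathbb R^{Q+1}$, also determined by $(u,n,z_n^{\ell-1})$, with the following property. The output at the near position $n$ is determined by $\mathcal L$, the near states of layer $\ell-1$, and the signs at $g$ of at most $Q(Q+m)$ affine functions. The coefficients of these functions depend only on $n$ and those near states.*

*Proof.* At a near position $n$, let $Z_{\rm far}$ and $Z_{\rm near}$ be the sums of $e^{a_{n,i}}$ over far and near positions $i\le n$, respectively.

*Convention (R).* A rounded weight is at most twice the true weight. The output is therefore $\delta$ times a sum of at most $2/\delta=Q$ vectors. A far position can receive nonzero weight only if $e^{a_{n,i}}>\delta Z_{\rm far}/2$, and fewer than $Q$ positions satisfy this. Let $\mathcal L$ list their values. Let $g$ consist of $Z_{\rm far}$ and their numbers $e^{a_{n,i}}$, padded with zeros. The rounded weights are determined by the signs of
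$$e^{a_{n,i}}-(j-\tfrac12)\,\delta\,(Z_{\rm far}+Z_{\rm near}),\qquad1\le j\le2^p,$$
where $i$ is listed or near. These expressions are affine in $g$.

*Convention (N).* Every convex combination of vectors in the unit ball is within $\delta/4$ of an average of $Q$ of them. To see this, draw $Q$ vectors independently according to the weights. In the Euclidean norm, the mean squared error is at most $1/Q=\delta^2/16$. In the maximum norm, Hoeffding's inequality bounds the failure probability by $2d\exp(-Q\delta^2/32)<1$. Fix a deterministic rule that selects such an average from any weighted list, and call it *sparsifying*.

At far positions, sparsify the ideal output. At a near position, write the ideal output as
$$\theta\,o_{\rm far}+(1-\theta)\,o_{\rm near},\qquad\theta=\frac{Z_{\rm far}}{Z_{\rm far}+Z_{\rm near}},$$
omitting any part with zero mass. First sparsify $o_{\rm far}$, and let $\mathcal L$ be the selected vectors. Next round $\theta$ down to a multiple of $1/Q$. Finally sparsify the resulting combination of listed and near vectors.

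The total error is at most $\delta/4+2/Q+\delta/4\le\delta$, so the rule is admissible. The rounded value of $\theta$, and whether the head is fully masked, are determined by the signs of $Z_{\rm far}-(j/Q)(Z_{\rm far}+Z_{\rm near})$ for $0\le j\le Q$. Take $g=(Z_{\rm far},0,\dots,0)$. ∎

Under (N), we use this error rule from now on.

### C.2 Counting States

We define two nondecreasing sequences of bounds.

- For each fixed $u$ and near $n$, the state $z_n^\ell$ takes at most $N_\ell$ values as $y$ varies.
- For each head in layer $\ell+1$ and each $n$, the vector $v_{n,i}$ takes fewer than $V_\ell$ values as $i$ and the entire input vary.

**General encodings.** Take $N_0=A$. Fix $u$, $n$ and $z_n^{\ell-1}$, which fixes each head's list. By (P1) and (P2), a head selects a multiset of at most $Q$ listed vectors and a multiset of at most $Q$ near vectors. There are at most $\binom{2Q}{Q}\le4^Q$ choices for the first and $(mN_{\ell-1}+1)^Q$ for the second. We may therefore take $N_\ell=N_{\ell-1}(8mN_{\ell-1})^{HQ}$, which gives
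$$8mN_\ell=(8mA)^{G^\ell}.$$

Next, let $U_\ell$ bound the number of states at any one position over all inputs, with $U_0=A$. Put $V_\ell=(T+t+2)U_\ell$. By (P1), we may take $U_\ell=U_{\ell-1}V_{\ell-1}^{HQ}$. Hence
$$V_\ell=\big((T+t+2)A\big)^{G^\ell}.$$

**Score-only encodings.** Let $K_\ell$ strictly exceed the number of layer-$\ell$ states over all positions and inputs, with $K_0=A+1$. In the first layer, the sum in (P1) is determined by $A$ multiplicities in $\{0,\dots,Q\}$. We may therefore take $K_1=(A+1)(Q+1)^{AH}$. In later layers, values are functions of states alone, so we may take $K_\ell=K_{\ell-1}^{G}$. Set $N_\ell=V_\ell=K_\ell$. Then
$$\log K_{L-1}\le2AH\log(Q+1)\,G^{L-2}.$$

### C.3 Counting Predictors

For a prefix $u$, let $f_u$ map the last $k$ prompt tokens to the predicted distribution, averaged over the sampled thoughts. By concavity of the logarithm, this averaging can only increase the gain. Let $\mathcal F$ be the set of all functions $f_u$. It does not depend on $\pi$.

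**Lemma 4.**
$$\log|\mathcal F|\le L\,H\,m\,N_{L-1}\Big[Q\log V_{L-1}+(Q+1)\log\big(2Q(Q+m)A^m+1\big)\Big].\tag{2}$$

*Proof.* We use the fact that $J$ affine functions on $\mathbb R^D$ have at most $(2J+1)^D$ sign patterns in $\{-,0,+\}^J$. This follows by induction from the recursion $F(J,D)\le F(J-1,D)+2F(J-1,D-1)$ for the maximal number of patterns.

For a prefix $u$, let the *table* of layer $\ell$ be the map $y\mapsto(z_n^\ell)_{n\text{ near}}$ on $\Sigma^m$. The table of layer $0$ is the same for all $u$. The table of layer $L$ determines $f_u$.

Consider the prefixes that share a given table at layer $\ell-1$. There are at most $HmN_{L-1}$ triples consisting of a head, a near position $n$, and a value of $z_n^{\ell-1}$ occurring in that table. For each triple, a prefix determines one list $\mathcal L$ and one point $g$. We record two items for the triple.

1. The list $\mathcal L$. There are at most $V_{L-1}^Q$ possibilities.
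2. The signs at $g$ of all the affine functions in (P3), over all $y$ that produce this value of $z_n^{\ell-1}$. There are at most $Q(Q+m)A^m$ such functions, and the given table fixes their coefficients. There are therefore at most $(2Q(Q+m)A^m+1)^{Q+1}$ possibilities.

By (P3), these records determine the table of layer $\ell$. Multiplying over triples and layers gives (2). ∎

### C.4 A Small Family of Predictors Has No Gain

**Lemma 5.** *For every $\varepsilon>0$ there is $\eta>0$ such that the following holds for all large $k$ and all $T\ge2k$. Let $\mathcal F$ be a fixed family of maps from contexts to distributions on $\mathcal S$, with $\log|\mathcal F|\le e^{\eta k/16}$. Any predictor that chooses $f_u\in\mathcal F$ from $u=x_{1:T-k}$ and outputs $f_u(\cdot\mid x_{T-k+1:T})$ has gain at most $\varepsilon$.*

*Proof.* Mark a context $a$ if $\max_s\pi(s\mid a)>1-\eta$. The marking probability $\rho$ tends to zero with $\eta$. Choose $\eta$ so that $\rho\le(2S)^{-4}$ and $8S\sqrt\rho\,\log S\le\varepsilon/2$. Call $\pi$ *good* if Lemma 1(i) holds. Under a good kernel, every string of $k$ symbols has probability at most
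$$(1-\eta)^{k/4}\le e^{-\eta k/4}$$
from every starting context.

**Independent continuations.** Let $R=\lceil e^{\eta k/8}\rceil$. Given $\pi$, and independently of $u$, run $R$ independent continuations of $k+1$ steps from every context $a$. Write the $j$th continuation as $(Y_j^a,s_j^a)\in\mathcal S^k\times\mathcal S$. Call it *fresh* if the row of $Y_j^a$ was used neither in the continuations $1,\dots,j-1$ from $a$ nor in the first $k$ steps of continuation $j$. For $f\in\mathcal F$, define
$$W_{a,f}=\prod_{j\text{ fresh}}S\,f(s_j^a\mid Y_j^a).$$

Fix $a$ and $f$, and reveal the continuations from $a$ one token at a time, without revealing $\pi$ or $u$. The rows are independent under the prior, so a row that has not been used still has its prior law. In a fresh continuation, $s_j^a$ is therefore conditionally uniform, and its factor has conditional mean one. Hence $\mathbb E W_{a,f}=1$.

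Let $a(u)$ be the last $k$ symbols of $u$. By Jensen's inequality,
$$\mathbb E\log W_{a(u),f_u}\le\log\mathbb E\sum_{a,f}W_{a,f}=k\log S+\log|\mathcal F|.$$
By the Markov property, each triple $(u,Y_j^{a(u)},s_j^{a(u)})$ has the same law as $(u,x_{T-k+1:T},x_{T+1})$. Every term $\log(Sf)$ is at most $\log S$. Therefore
$$R\cdot\mathrm{Gain}_T\le k\log S+\log|\mathcal F|+\log S\sum_{j=1}^R\mathbb P\big(\text{continuation $j$ from $a(u)$ is not fresh}\big).\tag{3}$$

**Most continuations are fresh.** Condition on a good $\pi$, on $u$, and on the earlier continuations. These use at most $(R-1)(k+1)$ rows.

The context $Y_j^{a(u)}$ may also coincide with the context $i$ steps earlier in its own continuation, for some $1\le i\le k$. In that case, each of its symbols equals the symbol $i$ places before it. The whole string is then determined by $a(u)$ and $i$.

At most $R(k+1)$ strings thus fail to be fresh, and each has conditional probability at most $e^{-\eta k/4}$. Substituting in (3),
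$$\mathrm{Gain}_T\le\frac{k\log S+e^{\eta k/16}}{R}+\frac\varepsilon2+R(k+1)e^{-\eta k/4}\log S.$$
The first and last terms tend to zero as $k\to\infty$, uniformly in $T$. ∎

### C.5 Completing the Proofs

Take $\eta$ from Lemma 5, and put $c=\eta/(16(2A+4))$.

Under the hypotheses of Theorem 2, for large $k$ we have
$$L,H,Q\le k,\qquad m\le e^{ck},\qquad N_{L-1}\le e^{2ck},\qquad\log V_{L-1}\le\mathrm{poly}(k)\,e^{ck}.$$
Eq. (2) then gives $\log|\mathcal F|\le\mathrm{poly}(k)\,e^{4ck}$.

Under the hypotheses of Theorem 3(a), we have
$$L,H\le k,\qquad m,Q\le e^{ck},\qquad N_{L-1}=V_{L-1}\le e^{2Ack}.$$
Eq. (2) then gives $\log|\mathcal F|\le\mathrm{poly}(k)\,e^{(2A+3)ck}$, with no condition on $T$.

In both cases $\log|\mathcal F|\le e^{\eta k/16}$ for large $k$, and Lemma 5 applies. ∎

## D Score-Only Construction and Exact Arithmetic

### D.1 Proof of Theorem 3(b)

Put $r=2^{p-5}$ and $b=2\lfloor p/8\rfloor$. Then $b$ is even and $p/8\le b\le p/4$. In the first layer, the values are one-hot codes of the tokens. Head $h$ uses the following unnormalized weights, and masks all other positions.

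- A source token at lag $(h-1)b+j$ has weight $2^{j-1-b}$, for $1\le j\le b$.
- The start token has weight $\tau/r$, where $\tau=n\bmod r$ is its lag modulo $r$.

These scores depend only on the lag and the attended token. For $n>Hb$, the weights sum to $Z=\sigma+\tau/r<2$, where $\sigma=1-2^{-b}\ge3/4$.

**Recovering the tag.** The start-token coordinate of the output is $1-\sigma/Z$. Its values for consecutive $\tau$ differ by at least $3/(16r)=6\delta$, and its error is at most $\delta$. It therefore determines $\tau$, and hence $Z$.

**Recovering the tokens.** The coordinate of a symbol $s$ equals $2^{-b}/Z$ times an integer. The binary digits of this integer indicate the lags at which $s$ occurs. Distinct values differ by at least $2^{-b-1}$. Under each convention, the error is at most $b\delta/2\le2^{-b-3}$, so the integer can be recovered exactly.

Both decodings are piecewise-linear functions with $O(2^p)$ pieces, followed by conjunctions of bits. After the first layer, every position $n\ge w_1$ thus holds a window of odd length $w_1=1+Hb$.

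Now apply Lemma 2 up to $L-2$ times. By induction, when the window length is $w$, every position $n\ge w$ holds its window correctly. The hypothesis ensures that $w$ reaches at least $k+1$.

Use the last layer of App. B.2 with its recency bias. Positions before $w$ may hold incorrect blocks. Their entries lie in $[0,1]$, so they have $M\le k$, and any later true match has a higher score. The argument of App. B.3 therefore applies to an interval $I$ starting after $\max(w,2k)$, and gives gain at least $\varepsilon_0$. ∎

### D.2 Proof of Corollary 2

**Two layers.** Divide the values by $\Lambda$, and compensate in the MLPs. An error allowed by (N₂) then changes an original head output by at most $\Lambda\delta$. Each first-layer state changes by at most $\Delta=H\Lambda^2\delta$.

The second-layer scores change by at most $2\Lambda\Delta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so each second-layer head output changes by at most
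$$4\Lambda^2\Delta+\Lambda\Delta+\Lambda\delta\le6\Lambda^2\Delta.$$
The log-probabilities then change by at most $7H^2\Lambda^6\delta$.

With $p=\max\{1,\lceil\log_2(14H^2\Lambda^6/\varepsilon)\rceil\}$, the model therefore has gain at least $\varepsilon/2$ under (N₂). Theorem 3(a), applied with $\varepsilon/3$, $L=2$ and $t=0$, gives $Hp=\Omega(k)$. This is the claimed bound.

**Three layers.** Use the first two layers of App. D.1 with $H=1$ and $p=\lceil\log_2k\rceil+8$. Their size and Lipschitz constants are polynomial in $k$. In the third layer, use the score $\kappa M(n,i)$ with $\kappa=2k\log S$, and let $\hat\pi$ be the output of the head.

Almost surely all transitions are positive, so the chain is irreducible and aperiodic, with a stationary law $\mu$ on contexts. As $T\to\infty$, the finitely many incorrect positions receive vanishing weight. By the ergodic theorem, the average over matches converges to the true row. For current context $a$, the limiting weight on non-matches is at most $e^{-\kappa}/\mu(a)$. Averaging over $a\sim\mu$ and over $\pi$ gives
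$$\limsup_{T\to\infty}\mathbb E\big\|\hat\pi-\pi(\cdot\mid C_T)\big\|_1\le2S^ke^{-\kappa}=2S^{-k}.$$

Predict $(1-1/k)\hat\pi+\mathbf 1/(kS)$. Its log-probabilities are $kS$-Lipschitz in $\hat\pi$. Its limiting excess loss is therefore at most
$$-\log(1-1/k)+2kS^{1-k}=O(1/k).\qquad∎$$
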